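Claude

*Autonomous unpublished manuscript*

*Article*

# How often must the repairperson return? Asymptotically optimal vacations in a cold-standby system with loss of units

**Abstract:** A multi-state cold-standby system with $n$ initial units, preventive maintenance and loss of units is studied. The expected cost of returns, idle time and downtime during its life is minimised over all vacation policies. It is assumed that the repair load is below one, that the repair times are not both constant, and that the online unit satisfies two recurrence conditions. With repairs in order of arrival, the minimum is $G\log n/\log(1/r)+O(1)$ when repairs are on average faster than removals, and $G\log_2\log n+O(1)$ otherwise. Here $G$ is the cost of a return and $r$ is explicit. In the first case every threshold policy costs at least of order $\sqrt n$, whatever its vacation distribution. If the repairperson may choose between corrective and preventive tasks, the same two laws hold on either side of a different boundary. Postponing the longer task can then cut the cost from order $\log n$ to order $\log\log n$. When downtime is sufficiently costly, these laws give the optimum stationary net profit up to $O(1/n)$.

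**Keywords:** reliability; loss of units; multiple vacations; preventive maintenance; optimal control

## 1. Introduction

A repairperson who attends a redundant system is paid for waiting when there is nothing to repair, and vacations save this expense. However, each return has a price, and a late return leaves the system down. A vacation policy must balance these three costs.

In queues with stationary input, the balance is typically struck by a threshold. [1] established this for a removable server and [2] for a server with vacations. In inventory theory, [3] derived constant repair batches for a stock whose scrapped items are replaced by purchases. In these models the future looks the same after every cycle.

This is no longer so when lost units are not replaced. [4] used a transient Markov model to size the final order of repairable parts that may be condemned. The closest work is [5], which combined loss of units, shocks, inspections and multiple vacations in a discrete cold-standby system. There, a threshold $R$ on the number of operational units governs the vacations. The threshold and the parameters of a geometric or generalized Erlang vacation were optimised numerically for four units. [6] carried the model to continuous time and compared systems of two to four units. Both studies fix the form of the policy in advance.

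In the present study we ask how often the repairperson of [5] needs to return when any policy is allowed. To our knowledge this question has not been considered. Under the assumptions of Section 2, we determine the minimum cost up to a bounded term as $n\to\infty$, apart from one boundary case that is settled to first order. Although the system undergoes of order $n$ failures, the optimum number of returns has order $\log n$ or $\log\log n$. Which law holds depends on the load and on the order in which the two types of task are performed.

Several ingredients have precedents. Geometric batches occur in deterministic lot streaming [7]. A square-root reduction per stage appears in the multistage sampling problem of [8], and $\log\log n$ stages appear in batched bandits [9]. Our change of measure is of the kind used by [10], and the martingales come from the standard Poisson equation. The main new tool is a quantity, the slack, which turns these ingredients into matching bounds over all policies.

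Section 2 sets out the system and the policies. Section 3 introduces the slack and two explicit policies. The minimum cost is given in Section 4 and the net profit in Section 5. Section 6 contains an example and Section 7 the conclusions. The longer proofs are in the appendices.

## 2. Assumptions of the system: the policies

We use the model of [5]. Slot $\nu$ runs from time $\nu$ to time $\nu+1$. At time $\nu$ the system has $k_\nu$ units, of which $x_\nu$ are operational. The others are in the repair facility, $y_1$ for corrective repair (type 1) and $y_2$ for preventive maintenance (type 2). Initially $x_0=k_0=n$. The *life* of the system ends at the time $\tau$ when the last unit is lost.

A slot is *up* if $x_\nu\ge1$ and *down* otherwise. The phase $\xi_\nu$ collects the internal, shock and inspection phases. In an up slot it moves according to the finite stochastic matrix

$$\mathbf H=\mathbf H_O+\mathbf H_A+\mathbf H_B+\mathbf H_C .$$

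The four terms correspond to no event, a repairable failure, a major inspection and a non-repairable failure. Each of the last three is a *removal* of the online unit.

We draw the initial phases of the next online unit at the moment of removal. In a down slot only the shock phase moves, so the transition matrix is $\mathbf H_\downarrow=\mathbf I\otimes(\mathbf L+\mathbf L^0\boldsymbol\gamma)\otimes\mathbf I$. Here $(\boldsymbol\gamma,\mathbf L)$ represents the time between shocks.

Tasks of type $i$ have independent phase-type durations with representation $(\boldsymbol\beta_i,\mathbf S_i)$ and mean $s_i$.

### 2.1. The assumptions

Assumption 1. From every phase, there is a positive probability that the next removal is a non-repairable failure.

Assumption 2. The matrix $\mathbf H$ has a single closed class, with stationary vector $\boldsymbol\pi$, and the following rates are positive:

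$$\lambda_0=\boldsymbol\pi\mathbf H_C\mathbf e,\qquad \lambda_1=\boldsymbol\pi\mathbf H_A\mathbf e,\qquad \lambda_2=\boldsymbol\pi\mathbf H_B\mathbf e .$$

Assumption 3. At least one of the two task durations has positive variance.

Assumption 4. The repair load $a=\lambda_1s_1+\lambda_2s_2$ is less than one.

These assumptions hold throughout. The letters $b$ and $c$ denote large and small positive constants, which may change from line to line. Like the constants in $O(\cdot)$, they do not depend on $n$, the policy or the initial phase. Logarithms are natural unless a base is shown.

### 2.2. The policies

Before each slot, a policy decides whether the repairperson is away, idle or working. It may use the whole history and may be randomised. Vacations may be interrupted, and tasks may be interrupted and resumed. We require $E\tau<\infty$ and distinguish three classes.

- A *FIFO policy* works only on the oldest task.
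- A *free-order policy* may work on the oldest task of either type.
- A *threshold policy* is the FIFO policy of [5], with any $R\in\{1,\dots,n\}$ and any vacation distribution. The repairperson starts on vacation and takes independent vacations until a return finds $x<R$. Work continues until $x=R$, and then vacations start again. From the moment $k<R$, the repairperson is always present.

Let $U_\nu$, $D_\nu$, $W_\nu$, $I_\nu$ and $V_\nu$ count the up, down, working, idle and away slots before time $\nu$. Then

$$U_\nu+D_\nu=W_\nu+I_\nu+V_\nu=\nu .$$

Without a subscript, these symbols denote totals over the life. If $K$ is the number of returns, the cost of a life is

$$J=GK+CD+HI,\qquad G,C,H>0 .$$

We regard the duration of a task as drawn when the unit enters the facility, and include it in the history. This only strengthens the lower bounds. The policies that attain them do not use this information.

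## 3. Modelling the system. The slack

### 3.1. The parameters

Define

$$\lambda=\lambda_0+\lambda_1+\lambda_2,\qquad \bar s=\frac{a}{\lambda_1+\lambda_2},\qquad s_{\max}=\max(s_1,s_2),$$

$$w=\frac{1-a}{\lambda_0},\qquad r=1-\frac1{\lambda w}.$$

On average a unit gives $1/\lambda_0$ slots of operation and needs $a/\lambda_0$ slots of repair before it is lost. Thus $w$ is the free time that each unit leaves to the repairperson. Direct substitution shows that

$$\bar s<w\iff\lambda\bar s<1\iff r>0 .$$

The middle condition says that repairs are on average faster than removals.

Consider a reward earned in up slots, depending on the phase, the event and the duration drawn. Let $\mathbf g$ be its mean in each phase and put $f=\boldsymbol\pi\mathbf g$. By Assumption 2, the equation $(\mathbf I-\mathbf H)\mathbf h=\mathbf g-f\mathbf e$ has a solution.

**Lemma 1.** *Under any policy the accumulated reward satisfies*

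$$F_\nu=fU_\nu+M^F_\nu+h(\xi_0)-h(\xi_\nu)+\sum_{j<\nu,\ j\text{ down}}\big[h(\xi_{j+1})-h(\xi_j)\big],\tag{1}$$

*where $M^F$ is a martingale that starts at zero and changes only in up slots.*

We apply this to five processes. The numbers $N_0,N_1,N_2$ of losses and of arriving tasks have rates $\lambda_0,\lambda_1,\lambda_2$. The total durations $Q_1,Q_2$ of the arriving tasks have rates $\lambda_1s_1,\lambda_2s_2$.

### 3.2. The slack

Let $Y_\nu$ be the work remaining in the facility. The *slack* is

$$Z_\nu=wk_\nu-Y_\nu,\qquad Z_0=wn,\quad Z_\tau=0 .$$

Write $\Delta$ for the increment over an interval. We have $\Delta Z=-w\Delta N_0-\Delta Q_1-\Delta Q_2+\Delta W$ and $w\lambda_0+a=1$. Hence (1) gives

$$\Delta Z=-\Delta V-\Delta I+\Delta M+O(1+\Delta D),\tag{2}$$

where $M$ is a linear combination of the five martingales. The slack is therefore a budget. Work preserves it apart from noise, and it must be spent on vacations or on idleness.

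**Lemma 2.** *Let $\sigma\le\tau$ be a stopping time, and let $\ell\ge k_\sigma$ and $1\le z\le\ell$ be known at time $\sigma$. Outside an event of conditional probability $O(e^{-cz^2/\ell})$, at most $b\ell$ up slots follow $\sigma$, and every interval in $[\sigma,\tau]$ satisfies*

$$\begin{aligned}\Delta N_i&=\lambda_i\Delta U+O(z+\Delta D),\\ \Delta Q_i&=\lambda_is_i\Delta U+O(z+\Delta D),\\ \Delta Z&=-\Delta V-\Delta I+O(z+\Delta D).\end{aligned}\tag{3}$$

We then call the path *$(\ell,z)$-regular after $\sigma$*. The next lemma shows that part of the budget must be kept in reserve.

**Lemma 3.** *Let $\sigma$ be a stopping time and $k=k_\sigma$. On the event that $k\ge b$ and $Z_\sigma\le\sqrt k(\log k)^{1/3}$, the conditional expectation of the remaining downtime is at least $k^{1/4}$, under any policy.*

The three lemmas are proved in Appendix A.

### 3.3. Two policies

Both policies proceed in *stages*, each consisting of one vacation and one visit. For a stage that starts with $k$ units, put $\mu=\sqrt k\log^2k$.

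*Policy 1 (exhaustive FIFO).* Leave for $\lfloor k\min(1/\lambda,w)-\mu\rfloor$ slots. On returning, work until the facility is empty, and then start a new stage.

*Policy 2 (postponement, for $\bar s<w<s_{\max}$).* Label the types so that $s_1=s_{\max}$, and put

$$\hat Z=wx+(w-s_1)y_1+(w-s_2)y_2 .\tag{4}$$

Leave for $\lfloor\min(x/\lambda,\hat Z)-\mu\rfloor$ slots. On returning, work with non-preemptive priority for type 2. A *checkpoint* is a time during the visit at which $y_2=0$ and no task is in progress. Start a new stage at the first checkpoint with $x\le2\lambda\hat Z$.

Both policies have a safeguard. Once the number of units falls below a constant $k_*$, or after an unsuccessful stage as defined in Appendix C, the repairperson stays for good and works whenever there is a task. Neither policy interrupts a vacation or a task, and neither observes a phase.

## 4. Measures. The minimum cost

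Let $J_n$ and $J_n^*$ be the infima of $EJ$ over FIFO and free-order policies, respectively. When $r>0$, put $L_n=\log n/\log(1/r)$.

**Theorem 1.** *Under Assumptions 1–4, as $n\to\infty$,*

$$J_n=\begin{cases}G\,L_n+O(1),&\bar s<w,\\ G\log_2\log n+O(1),&\bar s\ge w,\end{cases}$$

*and*

$$J_n^*=\begin{cases}G\,L_n+O(1),&s_{\max}<w,\\ (1+o(1))\,G\,L_n,&\bar s<s_{\max}=w,\\ G\log_2\log n+O(1),&s_{\max}>w\ \text{ or }\ \bar s\ge w.\end{cases}$$

*Policy 2 attains the estimate for $J_n^*$ when $\bar s<w<s_{\max}$, and Policy 1 attains all the others. Both have $E(D+I)=O(1)$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. The costs $C$ and $H$ affect only the error terms.

Formula (4) explains the result. A vacation that starts with $x$ operational units can safely last about $x/\lambda$ slots. If the waiting tasks contribute positively to the slack, then $x$ is at most about $Z/w$. One vacation then spends at most a fraction $1-r$ of the slack, which gives the logarithm.

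If $s_1>w$, a stock of unrepaired type 1 units makes $x$ large relative to $Z$. One vacation can then spend everything except the reserve of Lemma 3, which gives the iterated logarithm.

**Theorem 2.** *Under Assumptions 1–4, if $\bar s<w$, every threshold policy has $EJ\ge c\sqrt n$ for large $n$. The threshold and the vacation distribution may depend on $n$.*

The proof is in Appendix B. A low threshold forces many short vacations, while a high one forces a long idle time at the end of the life.

## 5. Rewards and Costs

We now include the other rewards and costs of [5]. These are the gross profit $B$, the operating costs $\mathbf c_0$, the repair costs $\mathbf{cr}_i$, the fixed costs $fcr$ and $fmi$, and the price $fnu$ of a unit. Every task is completed before $\tau$, and every unit bought is lost exactly once. In expectation, all these items can therefore be charged in up slots, with mean vector

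$$\begin{aligned}\mathbf g={}&B\mathbf e-\mathbf c_0\otimes\mathbf e-fnu\,\mathbf H_C\mathbf e-\big(fcr+\boldsymbol\beta_1(\mathbf I-\mathbf S_1)^{-1}\mathbf{cr}_1\big)\mathbf H_A\mathbf e\\&-\big(fmi+\boldsymbol\beta_2(\mathbf I-\mathbf S_2)^{-1}\mathbf{cr}_2\big)\mathbf H_B\mathbf e .\end{aligned}$$

Put $\Phi_\infty=\boldsymbol\pi\mathbf g$, and let $\mathbf h$ be the corresponding vector from Section 3.1. Let $\kappa$ be the largest entry of $(\mathbf H_\downarrow-\mathbf I)\mathbf h$. It bounds the gain from letting shocks pass while the system is down, and it is zero for a one-phase shock process.

A policy is applied afresh to each new system. Let $\Phi_n$ be the supremum of the stationary net profit per unit of time over FIFO policies.

**Theorem 3.** *Under Assumptions 1–4, if $C+\Phi_\infty>\kappa$, then*

$$\Phi_n=\Phi_\infty-\frac{\lambda_0J_n}{n}+O\!\left(\frac1n\right).$$

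*The same holds for free-order policies, with $J_n^*$, outside the case $\bar s<s_{\max}=w$. If $\bar s<w$, threshold policies earn at most $\Phi_\infty-c/\sqrt n$ for large $n$.*

*Proof.* Let $\Pi$ be the net profit of a life and put $\Gamma=\Phi_\infty E\tau-E\Pi$. The initial phases of successive lives form a finite Markov chain. On each of its closed classes, the stationary profit is $\Phi_\infty-\Gamma/E\tau$, with the initial phase in equilibrium. Bounds that are uniform in the initial phase therefore suffice.

Taking expectations in (1), first for $N_0$ and then for $\mathbf g$, gives

$$E\tau=n/\lambda_0+O(1+ED),$$

$$\Gamma=G\,EK+H\,EI+E\sum_{\nu\text{ down}}\Big[C+\Phi_\infty-\big((\mathbf H_\downarrow-\mathbf I)\mathbf h\big)(\xi_\nu)\Big]+O(1).$$

The bracket lies between two positive constants. By Theorem 1, replacing $C$ with another positive constant changes $J_n$ by $O(1)$. Hence $\Gamma\ge J_n+c\,ED-O(1)$ for every FIFO policy. Since $J_n=o(n)$, it follows that $\Gamma/E\tau\ge\lambda_0(J_n-O(1))/n$.

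Policy 1 has $ED=O(1)$ and gives the reverse inequality. The free-order case is identical, using Policy 2 where it applies. For threshold policies, Theorem 2 gives $\Gamma\ge c(\sqrt n+ED)$, and so $\Gamma/E\tau\ge c/\sqrt n$. ∎

## 6. A numerical example

### 6.1. The system

Each unit has one minor and one major state, and starts in the minor one. Shocks are harmless and an inspection takes place in every slot. The internal transition matrix and the vectors of repairable and non-repairable failure are

$$\mathbf T=\begin{pmatrix}0.9&0.08\\0&0.75\end{pmatrix},\qquad \mathbf T_r^0=\mathbf T_{nr}^0=\begin{pmatrix}0.01\\0.125\end{pmatrix}.$$

Then $\boldsymbol\pi=(25/27,\,2/27)$, $\lambda_0=\lambda_1=1/54$ and $\lambda_2=3/54$. Both task durations are geometric, with $s_2=2$. It follows that $w=48-s_1$ and $\bar s=(s_1+6)/4$.

### 6.2. Optimization analysis

Table 1 shows the leading terms given by Theorem 1.

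**Table 1.** Optimum number of returns, to leading order

| $s_1$ | $w$ | $r$ | FIFO | Free order |
|---|---|---|---|---|
| 12 | 36 | 0.70 | $2.80\log n$ | $2.80\log n$ |
| 24 | 24 | 0.55 | $1.67\log n$ | $1.67\log n$ |
| 30 | 18 | 0.40 | $1.09\log n$ | $\log_2\log n$ |
| 40 | 8 | negative | $\log_2\log n$ | $\log_2\log n$ |

Under FIFO, the coefficient of $\log n$ falls continuously to zero at $s_1=37.2$. With free order it jumps from $1.67$ to zero at $s_1=24$.

For $s_1=30$ the initial slack is $18n$. To first order, Policy 1 spends it in vacations of $10.8n$, $4.32n$, $1.728n,\dots$ slots. Policy 2 spends it in three vacations, of $10.8n$, $5.94n$ and $1.26n$ slots. Its later vacations only use up the reserve.

For the example of [5], the event frequencies reported there for four units give the approximations $\lambda_0\approx0.026$, $\lambda_1\approx0.047$ and $\lambda_2\approx0.006$. These yield $w\approx24$ and $r\approx0.48$, while $s_{\max}=7.38$. On these figures that system is in the logarithmic regime, and doubling a large stock requires about one more return.

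## 7. Conclusions

When units are lost, the free time of the repairperson is a finite budget, and the problem is to spend it in few vacations. Under Assumptions 1–4, the optimum number of returns is logarithmic or doubly logarithmic in $n$. The law is decided by comparing the free time per unit, $w$, with the average task duration under FIFO, or with the larger mean duration under free order. When repairs are faster than removals, no choice of threshold and vacation distribution comes close to this optimum for large $n$.

The results are asymptotic. We have not estimated the bounded terms, so small systems still call for the matrix computations of [5]. The boundary case $\bar s<s_{\max}=w$ has been settled only to first order.

## Appendix A

*Proof of Lemma 1*

In an up slot, let $M^F$ increase by the reward plus $h(\xi_{\nu+1})-h(\xi_\nu)-f$. The conditional mean of this increment is $(\mathbf g-f\mathbf e+\mathbf H\mathbf h-\mathbf h)(\xi_\nu)=0$. Summing over the slots gives (1). ∎

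*Proof of Lemma 2*

The policy cannot affect the online unit before its removal. By Assumption 1, there is an integer $m_0$ such that, from any phase, a loss occurs within $m_0$ up slots with probability at least $c$. The number of up slots after $\sigma$ is thus stochastically bounded by $m_0$ times a sum of $\ell$ independent geometric variables. It exceeds $b\ell$ with probability $O(e^{-c\ell})$. Its finite mean also justifies optional stopping at $\tau$ throughout the paper.

Index the five martingales by the up slots after $\sigma$, keeping them constant after $\tau$. Phase-type durations have exponential moments. Hence each increment has conditional moment generating function at most $e^{bt^2}$ for $|t|\le c$.

Apply Doob's inequality to the exponential supermartingales, with $|t|$ a small multiple of $z/\ell$. Outside an event of probability $O(e^{-cz^2/\ell})$, all five martingales stay within $z$ of their values at $\sigma$ for $b\ell$ steps. Now (3) follows from (1) and (2). ∎

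*Proof of Lemma 3*

Condition on the history at $\sigma$. Put $z=\sqrt k(\log k)^{1/3}$ and $\varepsilon=b_1z/k$, where the constant $b_1$ is chosen below. Take a type whose duration $S$ has positive variance. Let $P_\varepsilon$ be the law of the process, under the same policy, when the durations of this type drawn after $\sigma$ have probabilities proportional to $e^{\varepsilon j}P(S=j)$.

Under $P_\varepsilon$ the rates $\lambda_i$ are unchanged and the load is $a_\varepsilon\ge a+c\varepsilon$. The first two estimates in (3) hold with the new mean, and their constants are uniform for small $\varepsilon$. For large $k$ they hold on $[\sigma,\tau]$ with $P_\varepsilon$-probability at least $1/2$.

On this interval $\Delta N_0=k$. All work is finished by time $\tau$, so

$$Y_\sigma+\Delta Q_1+\Delta Q_2=\Delta W\le\Delta U+\Delta D .$$

On the event just described, $Y_\sigma\le(1-a_\varepsilon)k/\lambda_0+O(z+\Delta D)$. Therefore

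$$z\ge Z_\sigma\ge cb_1z-O(z+\Delta D).$$

For $b_1$ large this forces $\Delta D\ge z$. Hence $P_\varepsilon(\Delta D\ge z)\ge1/2$.

Each modified draw has relative entropy $O(\varepsilon^2)$, and the expected number of draws under $P_\varepsilon$ is $O(k)$. The relative entropy $\mathcal H$ of $P_\varepsilon$ with respect to $P$ is thus $O((\log k)^{2/3})$. For any event $\mathcal E$, the data-processing inequality gives

$$P_\varepsilon(\mathcal E)\log\frac1{P(\mathcal E)}\le\mathcal H+\log2 .$$

It follows that $E\,\Delta D\ge z\exp\big(-b(\log k)^{2/3}\big)\ge k^{1/4}$ for large $k$. ∎

## Appendix B

*Two estimates along the path*

Put $\zeta(\ell)=\sqrt\ell(\log\ell)^{1/4}$. For $j\ge2$, let $\sigma_j$ be the first time at which $k_\nu\le2^j$. Let $X_1$ be the largest $2^j$ for which the path is not $(2^j,\zeta(2^j))$-regular after $\sigma_j$, with $X_1=2$ if there is none. The probability of failure at index $j$ is $O(e^{-c\sqrt j})$. Hence $X_1$ is finite and

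$$E\log X_1=O(1).$$

Consider a time $\nu$ with $k=k_\nu>X_1$. Choosing $j$ with $2^{j-1}<k\le2^j$ shows that

$$\text{(3) holds on all intervals in }[\nu,\tau],\text{ with errors }O(\zeta(k)+D).\tag{B1}$$

Put $s=\bar s$ for a FIFO policy and $s=s_{\max}$ for a free-order policy. We claim that also

$$Z_\nu\ge wx_\nu+(w-s)(k-x_\nu)-O(\zeta(k)+D).\tag{B2}$$

To see this, choose $j$ with $b(k+D)\le2^j<2b(k+D)$. Since $2^j>X_1$, the path is regular after $\sigma_j$. If $\sigma_j>0$, then $2^j-k$ units are lost between $\sigma_j$ and $\nu$. By (3), at least $k$ tasks of each type arrive in that interval, provided $b$ is large. The tasks of each type present at $\nu$ are the most recent ones, so all of them arrived after $\sigma_j$. This is also true if $\sigma_j=0$.

The type $i$ tasks present are therefore exactly the type $i$ arrivals in some subinterval of $[\sigma_j,\nu]$. By (3), their total duration is $s_iy_i+O(\zeta(2^j)+D)$, and this error is $O(\zeta(k)+D)$. Under FIFO one subinterval serves for both types, and the total duration is $\bar s(y_1+y_2)+O(\zeta(k)+D)$. In either case $Y_\nu\le s(k-x_\nu)+O(\zeta(k)+D)$, which is (B2).

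*The lower bounds in Theorem 1*

Let $X_2$ be the number of units at the first time $\nu<\tau$ with $Z_\nu<\sqrt{k_\nu}(\log k_\nu)^{1/3}$, and put $X_2=1$ if there is no such time. Lemma 3 gives $EX_2^{1/4}\le ED+O(1)$. Define

$$X=b_2\max\{X_1,\,X_2,\,(D+I)^2\},$$

where $b_2$ is a large constant. Jensen's inequality gives

$$E\log X\le O(1)+6\log\big(1+E(D+I)\big).\tag{B3}$$

Whenever $k_\nu\ge X$, we have $D+I\le\zeta(k_\nu)$ and

$$Z_\nu\ge\sqrt{k_\nu}(\log k_\nu)^{1/3}.\tag{B4}$$

Cut the life at the start of each maximal run of away slots. This gives at most $K+2$ pieces. Each consists of an absence followed by a presence, either of which may be empty.

Consider a piece that starts with values $k,x,Z$, where $Z\ge X^2$. Then $k\ge X^2/w\ge X$. Let $k'$ and $Z'$ be the values at the end of the absence, and let $Z^+$ be the slack at the end of the piece.

At most $x$ removals occur during the absence. By (B1), it lasts at most $x/\lambda+O(\zeta(k))$ slots. Consequently

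$$Z^+\ge Z-x/\lambda-O(\zeta(k)),\tag{B5}$$

$$k'\ge(1-\lambda_0/\lambda)k-O(\zeta(k))\ge ck\ge X .$$

We now bound the fall of the slack in one piece. Each bound is iterated from $Z_0=wn$ until the first cut, or the end of the life, at which the slack is below $X^2$. Such a point exists because $Z_\tau=0$.

*(i) Any policy.* There are no away slots in the presence. Applying (B1) and (B4) at its start, and taking $b_2$ large, we obtain

$$Z^+=Z'+O(\zeta(k'))\ge\tfrac12\sqrt{k'}(\log k')^{1/3}\ge\sqrt{wk}\ge\sqrt Z .$$

Thus one piece at most halves $\log Z$, and

$$K+2\ge\log_2\log(wn)-\log_2\log X^2 .$$

*(ii) The case $s<w$.* By (B2), $x\le Z/w+O(\zeta(k))$ and $Z\ge ck$. Then (B5) gives $Z^+\ge rZ-bZ^{2/3}$. Put $\varphi(u)=u+u^{3/4}$. Since $r^{3/4}>r$ and $Z$ is large, $\varphi(Z^+)\ge r\varphi(Z)$. Hence

$$K\ge L_n-O(\log X).$$

*(iii) The case $\bar s<s=w$.* The bound $x\le Z/w+O(\zeta(k))$ still holds, and (B4) gives $\zeta(k)\le Z(\log k)^{-1/12}$. For any $\delta\in(0,r)$, a sufficiently large $b_2$ makes $Z^+\ge(r-\delta)Z$. Hence, with constants depending on $\delta$,

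$$K\ge\frac{\log n}{\log(1/(r-\delta))}-O(\log X).$$

In each case take expectations and use (B3). The function $\min(C,H)\,u-b\log(1+u)$ is bounded below for $u\ge0$. Taking $u=E(D+I)$ gives the lower bounds of Theorem 1, after letting $\delta\to0$ in case (iii). ∎

*Proof of Theorem 2*

The first maximal absence contains at most $n$ removals. There are at most $K$ later ones, each containing at most $R$ removals. Apply (1) to $N_0+N_1+N_2$ on every absence and add. The martingale terms have total mean zero, because absence is decided before each slot. Thus

$$EV\le(n+R\,EK)/\lambda+O(1+EK+ED).$$

By (2), $wn=EV+EI+O(1+ED)$. Since $w>1/\lambda$, we obtain $n=O(1+R\,EK+EI+ED)$. For large $n$, therefore,

$$EJ\ge cn/R .$$

This suffices when $R$ is bounded by a constant. For larger $R$, the event $X_1<R-1$ has probability at least $1/2$. On this event, consider the first time with $R-1$ units.

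At that time (B2) gives $Z\ge cR-O(\zeta(R)+D)$. No away slot follows and $Z_\tau=0$, so (B1) gives $Z=O(\zeta(R)+D+I)$. Hence $D+I\ge cR$ on this event, and $EJ\ge cR$. Finally, $\max(n/R,R)\ge\sqrt n$. ∎

## Appendix C

*The upper bounds in Theorem 1*

Consider a stage that starts with $k\ge k_*$ units and has a vacation of length $v$. Put $z=\sqrt k\log k$, so that $z=o(\mu)$. A superscript $+$ denotes a value at the end of the stage. The stage is *successful* if $x$ stays positive and its final state satisfies (C1) below for Policy 1, or (C2) for Policy 2.

Here we condition only on what the policy has observed. No task is in progress when a stage starts. The durations of the successive tasks of each type still to be started are therefore independent, with their original distribution.

Call the stage *good* if both of the following hold.

- The path is $(k,z)$-regular after the start of the stage.
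- For each type, the first $(b+1)k$ partial sums of these durations are within $z$ of their means.

By Lemma 2 and the same exponential inequality, a stage fails to be good with probability $O(e^{-c\log^2k})$.

We show that a good stage is successful when $k_*$ is large. The estimates (3) are used with $\Delta D=0$, which is valid up to and including the first time at which $x=0$. In each case they give $x>0$, so that time does not occur within the stage.

*Policy 1*

During the vacation, $x\ge k-\lambda v-O(z)\ge\lambda\mu-O(z)>0$.

The facility is empty at the start of the stage. By (3), the first $j$ tasks to arrive have total duration $\bar sj+O(z)$. After $u$ slots of the visit, therefore,

$$x=k-\lambda(v+u)+u/\bar s+O(z),\qquad Y=a(v+u)-u+O(z).$$

Since $Y\ge0$, we have $u\le u_*+O(z)$, where $u_*=av/(1-a)$. The main term of $x$ is linear in $u$. It equals $k-\lambda v\ge\lambda\mu$ at $u=0$, and $k-v/w\ge\mu/w$ at $u=u_*$. Hence $x$ stays positive.

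The visit ends when $Y=0$, at $u=u_*+O(z)$. Then $k^+=k-v/w+O(z)$, and so

$$k^+\le\max(r,0)\,k+b\mu<k.\tag{C1}$$

If $r>0$, the function $\varphi_-(k)=k-k^{3/4}$ satisfies $\varphi_-(k^+)\le r\varphi_-(k)$. There are then at most $L_n+O(1)$ successful stages.

If $r\le0$, then $k^+\le b\sqrt k\log^2k$. Put $\psi(k)=k/\log^5k$. Whenever $k^+\ge k_*$,

$$\psi(k^+)\le32b\sqrt k/\log^3k\le\sqrt{\psi(k)}.$$

There are then at most $\log_2\log n+O(1)$ successful stages.

*Policy 2*

In this case $s_2<1/\lambda<w<s_1$. Put $d=s_1-w>0$. At time zero and at every checkpoint, (4) reads

$$wx=\hat Z+dy_1 .$$

If $y_1=0$, the leaving condition holds because $\lambda w>1$. Thus there is no idle slot within a stage.

Let $x,y_1,\hat Z$ denote the values at the start of the stage. The identity above and $x\le2\lambda\hat Z$ show that $k$, $x$ and $\hat Z$ are within constant factors of one another. Moreover,

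$$\theta:=\frac{x}{\lambda\hat Z}=\frac1{\lambda w}\Big(1+\frac{dy_1}{\hat Z}\Big)\in\Big[\frac1{\lambda w},\,2\Big],\qquad v\ge c\hat Z .$$

In a good stage, the time spent on type $i$ in any interval is $s_i$ times the number of its completions, up to $O(z)$. Together with (3), this shows that throughout the visit

$$\hat Z_\nu=\hat Z-v+O(z),\qquad \mu/2\le\hat Z_\nu\le\hat Z .$$

We check that $x_\nu>0$ in each part of the stage.

- During the vacation, $x_\nu\ge\lambda\mu-O(z)$.
- Before the first checkpoint only type 2 is served. After $u$ slots, $x_\nu\ge\lambda\mu+(1/s_2-\lambda)u-O(z)>0$.
- In the $u$ slots since the latest checkpoint, $O(z)$ slots are spent on a single type 1 task and the rest on type 2. The number of type 2 tasks is then at most $(\lambda_2-1/s_2)u+O(z)$, and hence is $O(z)$. By (4), $wx_\nu\ge\hat Z_\nu-O(z)>0$.

Suppose that the repairperson leaves at the first checkpoint. No type 1 task has been served, so

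$$y_1^+\ge y_1+\lambda_1v-O(z)\ge y_1+c\hat Z .$$

As $\hat Z^+\le\hat Z$, we obtain $\theta^+\ge\theta+\delta_0$ for a constant $\delta_0>0$.

Otherwise, the leaving condition failed at the preceding checkpoint. Since then the number of type 1 tasks has fallen by at most one, and $\hat Z_\nu$ has changed by $O(z)$. The checkpoint identity gives $x^+\ge2\lambda\hat Z^+-O(z)$. As $\hat Z^+\ge\mu/2$, it follows that $\theta^+\ge1$.

If $\theta\ge1$, then $v=\lfloor\hat Z-\mu\rfloor$, so $\hat Z^+=O(\mu)$ and $k^+=O(\mu)$. In every case, (3) shows that units are lost during the vacation. We have proved that

$$k^+<k,\qquad\theta^+\ge\min(\theta+\delta_0,1),\qquad k^+\le b\mu\ \text{ if }\theta\ge1.\tag{C2}$$

After at most $\lceil1/\delta_0\rceil$ successful stages, $\theta$ reaches one and does not fall below it again. The function $\psi$ then bounds the number of successful stages by $\log_2\log n+O(1)$.

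*The cost of the safeguard*

For both policies, $K$ exceeds the number of successful stages by at most one. A successful stage contains no down or idle slot.

Suppose that a stage starting with $k$ units is unsuccessful. From its start to the end of the life there are $O(k)$ away slots, and every other slot is an up slot or a working slot. By the geometric bound in the proof of Lemma 2 and the exponential moments of the durations, the remaining up and working times have second moment $O(k^2)$.

By the Cauchy–Schwarz inequality, the possible failure of this stage contributes $O(ke^{-c\log^2k})=O(k^{-2})$ to $E(D+I)$. Different stages start with different values of $k$, so these contributions sum to $O(1)$. Staying for good with fewer than $k_*$ units adds $O(1)$. Hence $E(D+I)=O(1)$, and the upper bounds follow. ∎
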